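\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{av}}}

\title{Tight Convergence Analysis of Distributed Stochastic Gradient Descent with Arbitrary Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large training sets are seldom shuffled perfectly. How good must a shuffle be for stochastic gradient descent (SGD), and what does a poor one cost? We answer these questions for smooth non-convex objectives with a formula for the complexity of each individual shuffling algorithm. To the algorithm we attach numbers $r_k$ that measure how unbalanced a prefix of the data can be made with information that is $k$ epochs old. They depend only on the joint positions of pairs of samples. Let $\rho$ be the smoothness, $\Delta$ the initial gap and $\sigma$ the gradient noise. With the best constant learning rate, the number of epochs needed to reach gradient norm $\eps$ is, up to logarithmic factors,
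\[
\frac{\rho\Delta}{\eps^2}\Big(1+\sup_k\min\Big\{\frac{\sigma r_k}{\eps},\sqrt{kr_k}\Big\}\Big).
\]
The upper bound holds for any number of workers. The lower bound needs two conditions on the mini-batches, both automatic for sequential SGD. It follows that local shuffling is as good as global shuffling, and that one riffle shuffle per epoch is nearly as good as a perfect shuffle, although its total variation error is almost one. In general, slow mixing costs at most the square root of the mixing time, and the top-to-random shuffle shows that this is sharp.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is usually run on shuffled data. The samples are permuted, divided among the workers and read once, and then they are permuted again. Most of the theory assumes that each permutation is exactly uniform. When the data are large, a uniform permutation is expensive, and cheaper substitutes are attractive.

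Meng, Chen, Wang, Ma and Liu \cite{meng} formalized this pipeline and asked when an \emph{insufficient} shuffle leaves the convergence rate unchanged. Their criterion is that the permutation be within total variation distance $\sqrt{bM}/n$ of uniform, for $n$ samples, $M$ workers and local batch size $b$. The shuffles that really save work, such as one riffle or a few top-to-random moves, are at distance almost one, so this criterion does not apply to them. Later analyses give upper bounds that depend on the data order. To our knowledge, none of them is known to be tight algorithm by algorithm.

In this paper we determine the cost of each shuffling algorithm in the smooth non-convex case. First, we define its \emph{profile} $(r_k)$ and prove upper and lower bounds, equal up to logarithms, in terms of the profile (Theorem \ref{main}). The upper bound compares the iterate with its own past at all time scales. The lower bound constructs, for the given shuffler, an objective on which SGD records the data order and slowly aligns the gradient noise with the orders still to come.

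Second, we compare global and local shuffling. They have the same complexity for every partition of the data, and no scheme covered by our lower bound improves on them by more than a logarithmic factor.

Finally, we evaluate the formula for insufficient shuffles. The table lists the factor that multiplies $\rho\Delta/\eps^2$, up to logarithms. The precise statements are in Sections \ref{sec:local} and \ref{sec:insuff}.

\begin{center}
\begin{tabular}{ll}
\toprule
Shuffle performed in each epoch & Factor\\
\midrule
uniform, global or local & $1+\sigma/(\eps\sqrt n)$\\
one riffle of the current order & $1+\sigma/(\eps\sqrt n)$\\
top-to-random moves for a fraction $f$ of the data & $\min\{f^{-1/2},\sigma/\eps\}+\sigma/(\eps\sqrt n)$\\
a uniform cyclic shift & $\sigma/\eps$\\
\bottomrule
\end{tabular}
\end{center}

\section{Distributed SGD with arbitrary shuffling and related work}

\subsection{Distributed SGD with arbitrary shuffling}

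We minimize $F=\frac1n\sum_{i=1}^nf_i$ on $\R^d$. Each of $M$ workers holds $n/M$ positions of the data array and reads $b$ of them per step. An epoch has $T=n/(bM)\ge2$ steps. Let $\cB^s_t$ be the set of $bM$ samples read in step $t$ of epoch $s$, so that $\cB^s_1,\dots,\cB^s_T$ partition $[n]$. With a constant learning rate $\eta$,
\[
w^s_t=w^s_{t-1}-\frac{\eta}{bM}\sum_{i\in\cB^s_t}\nabla f_i(w^s_{t-1}),\qquad w_0^{s+1}=w_T^s .
\]

A \emph{shuffling algorithm} is any distribution on permutations of the positions. It is \emph{local} if it never moves a sample to another worker. Let $\pi_s$ map positions to samples in epoch $s$, with $\pi_0$ the identity, and let $\nu_1,\nu_2,\dots$ be independent outputs of the algorithm. It can be applied \emph{in place}, $\pi_s=\pi_{s-1}\circ\nu_s$, or \emph{from storage}, $\pi_s=\nu_s$. We call either choice a \emph{scheme}.

Our main theorems use only the following \emph{restart property}. There is a filtration $(\cF_m)$, with $\cF_0$ trivial, such that $\cF_m$ determines the batches of the first $m$ epochs and a permutation $\bar\pi_m$ of $[n]$. Given $\cF_m$, the relabeled future batches $(\bar\pi_m^{-1}\cB_t^{m+s})_{s,t}$ have the unconditional law of $(\cB^s_t)_{s,t}$. Every scheme has this property, with $\cF_m$ generated by $\nu_1,\dots,\nu_m$ and $\bar\pi_m$ equal to $\pi_m$ or to the identity.

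SGD cannot see the order of the samples inside a batch. We call a scheme \emph{observable} if the restart property holds with $\cF_m$ generated by the batches alone. The following schemes are observable:
\begin{itemize}
\item every scheme when $b=M=1$, and every local scheme when $b=1$, since then the batches determine $\pi_m$;
\item every scheme applied from storage;
\item every in-place scheme that begins by permuting each batch uniformly (each local batch, if the scheme is local).
\end{itemize}

\subsection{Related work}

Following Shamir \cite{shamir}, Meng et al.\ \cite{meng} studied global, local and insufficient shuffling through transductive Rademacher complexity. We take the model and the questions from them, but none of the estimates.

For smooth non-convex sums, the known upper bounds on the number of epochs are of order $\frac{\rho\Delta}{\eps^2}(1+\frac{\sigma}{\eps\sqrt n})$ for uniform reshuffling and $\rho\Delta\sigma/\eps^3$ for arbitrary orders \cite{mkr,nguyen}. The closest works to ours are \cite{lu,msj,kdsj,li}, which bound the error of SGD by partial sums of the gradient noise along the data order. Li et al.\ \cite{li} also allow recursions between consecutive epochs, and use smoothness to compare these sums at different iterates. Our profile is built from the same partial sums. The new elements are its dependence on the age $k$ of the information, the resulting term $\sqrt{kr_k}$, and the converse.

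Earlier lower bounds concern convex, strongly convex or Polyak--\L{}ojasiewicz objectives. They treat a few standard orders \cite{safran,rajput}, or give a single bound for all orders \cite{cha}. The recent survey \cite{survey} lists the non-convex lower bound as open even for uniform reshuffling. Yun et al.\ \cite{yun} obtained linear speedup for local shuffling under the Polyak--\L{}ojasiewicz condition. For convex losses, uniform reshuffling tolerates much larger learning rates \cite{liu}. Orders that depend on the observed gradients \cite{grab} are outside our model.

We borrow several ideas. Comparison with a delayed iterate is standard for Markovian sampling \cite{duchi}. Objectives that store the sample history in the iterate appear in the non-smooth constructions of \cite{amir,koren}. A quadratic with signed linear terms is the basic instance of \cite{safran}. Lemma \ref{vector} is the little Grothendieck inequality (see \cite{nesterov}), and Lemma \ref{flow} is a discrete form of the Doss--Sussmann transformation \cite{sussmann}.

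\section{Convergence analysis of distributed SGD with arbitrary shuffling}

This section states the main results. All proofs are in the Appendix. We write $c$ and $C$ for positive absolute constants, and call a function $\rho$-smooth if its gradient is $\rho$-Lipschitz.

\medskip\noindent\textbf{Assumption 1:} Each $f_i$ is $\rho$-smooth, $\|\nabla f_i(w)-\nabla F(w)\|\le\sigma$ for all $i$ and $w$, and $F(w_0^1)-\inf F\le\Delta$. The dimension is arbitrary.

\begin{definition}
The error after $S$ epochs is
\[
\Err=\max_{0\le t<T}\ \frac1S\sum_{s=1}^S\E\|\nabla F(w_t^s)\|^2 .
\]
The complexity $S^*(\eps)$ of a scheme is the least $S$ for which some $\eta>0$ gives $\Err\le\eps^2$ on every problem satisfying Assumption 1.
\end{definition}

Thus the guarantee must hold wherever in the epoch the model is read out. It implies the guarantee for the average over all iterates used in \cite{meng}, and the one for epoch boundaries used in \cite{mkr}.

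\begin{definition}
For numbers or vectors $z=(z_1,\dots,z_n)$ with mean $\bar z$, let
\[
\Phi_{s,t}(z)=\frac1n\sum_{j\le t}\sum_{i\in\cB^s_j}(z_i-\bar z).
\]
The \emph{profile} of a scheme is the sequence $r_k$, $k=1,2,4,8,\dots$, given by
\[
r_k^2=\max_{0\le t<T}\ \max_{z\in[-1,1]^n}\ \frac1k\sum_{s=k+1}^{2k}\E\,\Phi_{s,t}(z)^2 .
\]
Its \emph{overhead} at accuracy $\eps$ is
$\Lambda=\max\big\{1,\ \sup_k\min\{\sigma r_k/\eps,\sqrt{kr_k}\}\big\}$.
\end{definition}

Sums and suprema involving $r_k$ always run over powers of two.

\begin{theorem}\label{main}
Suppose $\sigma^2\le\rho\Delta$ and $\eps\le c\sigma$, and let $\lambda=\log(n\sigma/\eps)$. Every scheme satisfies
\[
S^*(\eps)\le C\,\frac{\rho\Delta}{\eps^2}\,\Lambda\,\sqrt{\log(\sigma/\eps)} .
\]
Every observable scheme with $bM\le\sqrt n$ satisfies
\[
S^*(\eps)\ge \frac{c}{\lambda^2}\,\frac{\rho\Delta}{\eps^2}\,\Lambda .
\]
\end{theorem}

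The upper bound follows from a convergence rate that holds for every $S$.

\begin{theorem}\label{upper}
Suppose Assumption 1 holds. Let $K$ be a power of two and $\Gamma_K=1+\sum_{k<K}kr_k$. For every scheme, if $a=\eta T\rho\le1/(6\sqrt{\Gamma_K})$, then
\[
\Err\le C\Big(\frac{\rho\Delta}{aS}+a^2\sigma^2r_K^2+\frac{\sigma^2}{S}\Big).
\]
\end{theorem}

The formula for $\Lambda$ has a simple explanation. While the gradient has size $\eps$, the iterate travels $ka\eps/\rho$ in $k$ epochs. Over that distance the noise of each sample can change by $\min\{\sigma,ka\eps\}$, in a way that depends on the order seen $k$ epochs earlier. The shuffler fails to cancel a fraction $r_k$ of this noise, so the gradient oscillates within an epoch by $ar_k\min\{\sigma,ka\eps\}$. Keeping this below $\eps$ for all $k$, with $a\le1$, forces $a\le1/\Lambda$.

The difficulty in the lower bound is to realize this scenario with one fixed objective. The noise pushes back on the coordinates that are supposed to steer it, and in a single step this force can far exceed $\eps$. We show that it cancels over time for every sequence of permutations.

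\medskip\noindent\textbf{Discussion:} The profile is determined by the probabilities that two given samples both lie in a given prefix of a given epoch. Hence two schemes that meet the conditions of Theorem \ref{main} and agree on these probabilities have the same complexity up to logarithms. Correlations among three or more samples play no role, although they can make the total variation distance close to one.

\section{Convergence rate of distributed SGD with global and local shuffling}\label{sec:local}

In this section and the next we keep the assumptions $\sigma^2\le\rho\Delta$ and $\eps\le c\sigma$, and $\tilde\Theta$ hides powers of $\lambda$. Uniform local shuffling means that the workers permute their own data uniformly and independently. Put
\[
S_0=\frac{\rho\Delta}{\eps^2}\Big(1+\frac{\sigma}{\eps\sqrt n}\Big).
\]

\begin{corollary}\label{local}
Uniform global shuffling and uniform local shuffling both satisfy $S^*(\eps)\le CS_0$, for every partition of the data. Every observable scheme with $bM\le\sqrt n$, including these two, satisfies $S^*(\eps)\ge cS_0/\lambda^2$.
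\end{corollary}

\noindent\textbf{Discussion:} Since $S_0$ does not depend on $b$ or $M$, both schemes have linear speedup. The factor $M$ that separates their bounds in \cite{meng} does not appear in their complexity. We also obtain a criterion that is both necessary and sufficient. Up to logarithms, a scheme covered by the corollary matches perfect shuffling exactly when
\[
\min\{\sigma r_k/\eps,\sqrt{kr_k}\}\lesssim1+\sigma/(\eps\sqrt n)\qquad\text{for all }k .
\]

\section{Convergence rate of distributed SGD with insufficient shuffling}\label{sec:insuff}

Let $d_s$ be the total variation distance between the law of $\pi_s$ and the uniform law. For a local scheme we use the uniform local law instead. Then $d_1$ is a shuffling error in the sense of \cite{meng}. Let $t_{\rm mix}=\min\{s\ge1:d_s\le1/4\}$.

\begin{theorem}\label{mixing}
Every in-place scheme satisfies
\[
S^*(\eps)\le C\,\frac{\rho\Delta}{\eps^2}\Big(\sqrt{t_{\rm mix}}+\frac{\sigma}{\eps\sqrt n}\Big).
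\]
\end{theorem}

So an in-place shuffling error of $1/4$ costs only a constant factor. One Gilbert--Shannon--Reeds riffle per epoch has $t_{\rm mix}=O(\log n)$ \cite{bd}. It therefore needs $O(S_0\sqrt{\log n})$ epochs, and $O(S_0)$ epochs once $\eps\le\sigma/\sqrt{n\log n}$, even though $d_1\ge1-2^n/n!$.

\begin{proposition}\label{examples}
Let $bM\le\sqrt n$.

(1) Let $b=1$, and let each worker make $m=fT$ top-to-random moves in place per epoch, where $1\le m\le T$. Then
\[
S^*(\eps)=\tilde\Theta\Big(\frac{\rho\Delta}{\eps^2}\Big(\min\Big\{\frac1{\sqrt f},\frac\sigma\eps\Big\}+\frac{\sigma}{\eps\sqrt n}\Big)\Big).
\]

(2) Among schemes applied from storage with $d_1\le\delta\le1$, the largest complexity is $\tilde\Theta\big(S_0+\rho\Delta\sigma\sqrt\delta/\eps^3\big)$.

(3) For $b=M=1$, a uniform cyclic shift in each epoch has $S^*(\eps)=\tilde\Theta(\rho\Delta\sigma/\eps^3)$.
\end{proposition}

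\noindent\textbf{Discussion:} Part (1) shows that the square root in Theorem \ref{mixing} is sharp. It also shows that it is enough to move a fraction $\min\{1,n\eps^2/\sigma^2\}$ of the data per epoch, so a more accurate run needs less shuffling per epoch. By part (2), the way a shuffle is applied matters: an error of $1/4$ is harmless in place, but from storage it can be as bad as no shuffling. In part (3) the position of each single sample is exactly uniform, so the pairs in the profile cannot be replaced by single samples.

\section{Conclusion}

We have shown that the non-convex complexity of SGD under a shuffling scheme is given, up to logarithms, by one formula in the pair statistics of the scheme. The result is a worst-case statement about constant learning rates and the criterion $\Err$. The hard objectives depend on $\eta$ and $S$, and their dimension is exponentially large. We leave open the corresponding formulas for convex losses, for bounded dimension, for varying learning rates, and for schemes that hide state inside their batches.

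\section{Appendix}

Throughout, $H=\eta T$ and $a=\rho H$.

\subsection{Properties of the profile}

Write $\Phi_{s,t}(z)=\frac1n\sum_i(\mathbf 1_i-\vartheta)z_i$, where $\vartheta=t/T$ and $\mathbf 1_i$ indicates that $i$ lies in the first $t$ batches of epoch $s$. Then $\|\Phi_{s,t}(z)\|\le2\vartheta(1-\vartheta)\max_i\|z_i\|$. If the $z_i$ are independent random signs, then $\E\Phi_{s,t}(z)^2=\vartheta(1-\vartheta)/n$, which is at least $2/(9n)$ for $t=\lfloor T/2\rfloor$. Hence
\begin{equation}\label{range}
\frac1{3\sqrt n}\le r_k\le\frac12 .
\end{equation}
In particular $\Lambda\le\sigma/\eps$ whenever $\eps\le\sigma$.

\begin{lemma}\label{vector}
If $\xi_1,\dots,\xi_n\in\R^d$ are $\cF_m$-measurable, then for every $t$,
\[
\sum_{s=m+k+1}^{m+2k}\E\big[\|\Phi_{s,t}(\xi)\|^2\mid\cF_m\big]\le2kr_k^2\max_i\|\xi_i\|^2 .
\]
\end{lemma}
\textit{Proof:} By the restart property and scaling, we may assume that $m=0$ and $\|\xi_i\|\le1$. Let $X$ be an independent standard Gaussian vector and let $z_i=\|\xi_i\|\,\mathrm{sign}\langle X,\xi_i\rangle$. Then $\E_X[z_iX]=c_*\xi_i$, where $c_*=\E|X_1|$ satisfies $c_*^2>1/2$. By linearity and Bessel's inequality,
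\[
c_*^2\|\Phi_{s,t}(\xi)\|^2=\|\E_X[\Phi_{s,t}(z)X]\|^2\le\E_X\Phi_{s,t}(z)^2 .
\]
Sum over $s$ and apply the definition of $r_k$ for each value of $X$. $\Box$

\subsection{The upper bound}

\textit{Proof of Theorem \ref{upper}:} Let $W_m=w_0^{m+1}$ be the iterate after $m$ epochs, and set $W_m=W_0$ for $m<0$. For a random sequence indexed by $s$, write $\rms{X_s}^2=\frac1S\sum_{s=1}^S\E\|X_s\|^2$. Write $\nabla f(w)$ for the list $(\nabla f_i(w))_i$, and define
\begin{align*}
G&=\rms{\nabla F(W_{s-1})}, & D&=\rms{W_s-W_{s-1}},\\
Z&=\max_{t<T}\rms{w^s_t-W_{s-1}}, & \Pi&=\max_{t<T}\rms{\Phi_{s,t}(\nabla f(W_{s-1}))}.
\end{align*}

\emph{One epoch.} For $0\le t\le T$,
\[
w_t^s-W_{s-1}=-\eta t\nabla F(W_{s-1})-H\Phi_{s,t}(\nabla f(W_{s-1}))-e_{s,t},
\]
where $\|e_{s,t}\|\le\eta\rho\sum_{j<T}\|w^s_j-W_{s-1}\|$. Thus $\rms{e_{s,t}}\le H\rho Z$. Since $\Phi_{s,T}=0$,
\begin{equation}\label{ZD}
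\rho Z\le a(G+\rho Z+\Pi),\qquad \rho D\le a(G+\rho Z).
\end{equation}
As $a\le1$, smoothness gives $F(W_s)\le F(W_{s-1})-\frac H2\|\nabla F(W_{s-1})\|^2+\frac1{2H}\|e_{s,T}\|^2$. Summing over $s$,
\begin{equation}\label{descent}
G^2\le\frac{2\Delta}{HS}+\rho^2Z^2 .
\end{equation}

\emph{Decomposition by age.} Let $m_k=m_k(s)=k(\lceil s/k\rceil-2)$, so that $m_1=s-2$. Then
\[
\nabla f(W_{s-1})=[\nabla f(W_{s-1})-\nabla f(W_{s-2})]+\sum_{k<K}[\nabla f(W_{m_k})-\nabla f(W_{m_{2k}})]+\nabla f(W_{m_K}).
\]
We apply $\Phi_{s,t}$ to each term and bound its $\rms{\cdot}$ norm. The first term gives at most $\rho D$.

For the term of index $k$, split the epochs into blocks $(m+k,m+2k]$, where $m$ is a multiple of $k$. On such a block $m_k=m$, and $m_{2k}$ is constant and equal to $m-k$ or $m-2k$. The term vanishes if $m\le0$. Otherwise Lemma \ref{vector} bounds the sum of its second moments over the block by
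\[
2kr_k^2\rho^2\,\E\|W_m-W_{m_{2k}}\|^2\le4k^2r_k^2\rho^2\sum_{j=m-2k+1}^{m}\E\|W_j-W_{j-1}\|^2 .
\]
Each $j$ occurs for at most two blocks, so this term gives at most $3kr_k\rho D$.

In the last term we may subtract $\nabla F(W_{m_K})$ from all entries, after which they have norm at most $\sigma$. At most $S/K$ blocks with $m_K\ge0$ meet $[1,S]$, and each contributes at most $2Kr_K^2\sigma^2$ to the sum of second moments. For $s\le K$ we have $W_{m_K}=W_0$. Splitting these epochs into $\{1\}$ and the intervals $(k,2k]$, we find that they contribute at most $\sigma^2(1+2\sum_{k<K}kr_k^2)\le2\sigma^2\Gamma_K$. Altogether,
\[
\Pi\le3\Gamma_K\rho D+\Pi_0,\qquad\Pi_0=2\sigma\big(r_K+\sqrt{\Gamma_K/S}\big).
\]

\emph{Conclusion.} By \eqref{ZD}, $\rho Z\le(a+3a^2\Gamma_K)(G+\rho Z)+a\Pi_0$, and $a+3a^2\Gamma_K\le1/4$. So $\rho Z\le(G+4a\Pi_0)/3$, and \eqref{descent} yields $G^2\le C(\Delta/(HS)+a^2\Pi_0^2)$. The theorem follows from $\sqrt{\Err}\le G+\rho Z$ and $a^2\Gamma_K\le1$. $\Box$

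\medskip
When $\sigma^2\le\rho\Delta$ and $\eps\le\sigma$, the choice $a=c/(\sqrt{\Gamma_K}+\sigma r_K/\eps)$ gives
\begin{equation}\label{tuned}
S^*(\eps)\le C\,\frac{\rho\Delta}{\eps^2}\Big(\sqrt{\Gamma_K}+\frac{\sigma r_K}{\eps}\Big)\qquad\text{for every }K .
\end{equation}
Take the least $K$ with $\sigma r_K/\eps\le\sqrt{Kr_K}$. By \eqref{range}, $K\le\sigma^2/\eps^2$. We have $\sigma r_K/\eps\le\Lambda$, and $kr_k\le\Lambda^2$ for all $k<K$. Hence $\Gamma_K\le C\Lambda^2\log(\sigma/\eps)$, which proves the upper bound of Theorem \ref{main}.

\subsection{The lower bound}

Fix an observable scheme with $T\ge\sqrt n$, a learning rate $\eta>0$, and
\begin{equation}\label{fewepochs}
S\le c_1\,\frac{\rho\Delta\Lambda}{\eps^2\lambda^2}.
\end{equation}
Call a problem \emph{admissible} if it satisfies Assumption 1 with parameters $(C\rho,C\sigma,C\Delta)$. We show that if $c_1$ and $\eps/\sigma$ are below suitable absolute constants, then some admissible problem has $\Err>\eps^2$. No constant denoted by $C$ or hidden in $O(\cdot)$ depends on $c_1$. Applying this to $(\rho/C,\sigma/C,\Delta/C)$ proves the theorem, since $\Lambda$ changes by a factor of at most $C$.

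\subsubsection{Two easy cases}

If $\eta\rho\ge1/100$, take $f_i(w)=100\rho w^2$ on $\R$, started where $F=\Delta$. Then $|w|$ never decreases, so $\Err\ge400\rho\Delta>\eps^2$.

Next define the speed
\[
v=\sqrt{\Delta/(HS)} .
\]
Suppose $v>\eps$, and put $v'=\min\{v,\sigma\}$. Start at $0\in\R$ and take $f_i=F$, where $F'=-v'$ up to the point $HSv'$, after which $F'$ rises with slope $\rho$ to zero and stays there. The gap is at most $2\Delta$, and $\Err=v'^2>\eps^2$.

From now on $\eta\rho<1/100$ and $v\le\eps$. Using $av^2=\rho\Delta/S$, \eqref{fewepochs}, $\Lambda\le\sigma/\eps$ and $a\le T\le n$, we get
\begin{equation}\label{basic}
av^2\ge\frac{\eps^2\lambda^2}{c_1\Lambda},\qquad a\ge\frac{\lambda^2}{c_1\Lambda},\qquad\eta\rho\ge e^{-\lambda},\qquad v\ge\sigma e^{-2\lambda}.
\end{equation}
Set $u^\circ=(v/\rho)(\eta\rho)^3/n$, so that $u^\circ\ge(v/\rho)e^{-4\lambda}$. We count steps consecutively, so $w^s_t$ is the iterate at \emph{time} $(s-1)T+t$.

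\subsubsection{Making SGD remember the data order}

A \emph{gadget} consists of numbers $\ell\ge v/\rho$, $u^*\ge2\ell$ and $A\le\min\{\sigma,\rho\ell\}$, together with $O(\rho)$-smooth functions $U\ge0$ and $h$ of $(u,x)\in\R^2$. Both functions must vanish unless $0<u<u^*-\ell$, and
\begin{equation}\label{gadget}
\|\nabla h\|\le CA\min\{1,u_+/\ell\},\qquad|h|\le CA\ell\min\{1,u_+/\ell\}^2 .
\end{equation}
The \emph{drive} $V$ of the gadget is defined by $V(0)=0$ and
\[
V'(u)=-\min\big\{\rho u_+,\ v,\ (v-\rho(u-u^*))_+\big\}.
\]
It is $\rho$-smooth and has $V'=-v$ on $[v/\rho,u^*]$. It also satisfies $-2vu^*\le V\le0$ and $V'^2\le2\rho|V|$.

A vector of \emph{labels} is a $z\in[-1,1]^n$ with $\sum_iz_i=0$. A \emph{copy launched at time $\tau$ with labels $z$} is the sequence in $\R^2$ that equals $(u^\circ,0)$ at time $\tau+1$ and then follows SGD, with the batches of the scheme, on the losses $V+U+z_ih$. Once a copy has $u\ge u^*$, this remains true.

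\begin{lemma}\label{memory}
Fix a gadget and times $0\le\tau_1<\dots<\tau_J<ST$ with $Jvu^*=O(\Delta)$. Let copy $j$ be launched at time $\tau_j$, with labels that are a function of the first $\tau_j$ batches. Suppose that each copy $j<J$ surely has $u\ge u^*$ at time $\tau_{j+1}$. Then there is an admissible problem on which, for every $j$ and at every time in $(\tau_j,ST)$, $\|\nabla F\|$ is at least the norm of $\nabla(V+U)$ at copy $j$.
\end{lemma}
\textit{Proof:} The coordinates are a clock $\theta$, records $y_{\tau,i}$ for $\tau\in[ST]$ and $i\in[n]$, and pairs $(u_\alpha,x_\alpha)$. All start at zero. An index $\alpha$ consists of a number $j\le J$ and a possible list of the first $\tau_j$ batches. It therefore determines labels $z^\alpha$.

Let $\kappa_0=\eta v$ and $\kappa_1=\kappa_0\eta\rho/n$. Let $o_\alpha$ be the point of $(\theta,y)$-space with $\theta=\tau_j\kappa_0$, with $y_{\tau,i}=\kappa_1$ when $i$ is in batch $\tau$ of the list, and with all other records zero. Distinct points $o_\alpha$ are at least $\kappa_1$ apart. We use the following auxiliary functions.
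\begin{itemize}
\item $\psi$ is smooth, with $\psi(0)=1$ and $\psi=0$ on $[1/9,\infty)$.
\item $\chi$ is smooth, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.
\item $V_0$ is $\rho$-smooth, with $V_0(0)=0$, $V_0'=-v$ on $[0,ST\kappa_0]$ and $|V_0|\le2\Delta$. This is possible because $ST\kappa_0v=\Delta$ and $v^2\le\rho\Delta$.
\item With $\Delta'=\Delta+2Jvu^*$, the smooth function $\Xi$ is the identity on $[-\Delta',\infty)$ and constant on $(-\infty,-2\Delta']$, and satisfies $0\le\Xi'\le1$ and $|\Xi''|\le C/\Delta'$.
\item $\Omega(u)=\omega(u/\ell)\,\omega((u^*-u)/\ell)$, where $\omega(q)=\sin^2(\frac\pi2\min\{1,q_+\})$.
\end{itemize}
Define
\begin{align*}
L_i&=-\frac{\rho\kappa_0^2}{T}\sum_{\tau=0}^{ST-1}\psi\Big(\frac{(\theta-\tau\kappa_0)^2}{\kappa_0^2}\Big)\sin\frac{y_{\tau+1,i}}{\kappa_0},\\
Q&=-\rho\kappa_1^2\sum_\alpha\psi\Big(\frac{\|(\theta,y)-o_\alpha\|^2}{\kappa_1^2}\Big)\sin\frac{u_\alpha}{\kappa_1},\\
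h_i&=\chi\Big(\sum_\alpha\Omega(u_\alpha)\Big)\sum_\alpha z_i^\alpha h(u_\alpha,x_\alpha),\\
f_i&=V_0(\theta)+L_i+Q+\Xi\Big(\sum_\alpha V(u_\alpha)\Big)+\sum_\alpha U(u_\alpha,x_\alpha)+h_i .
\end{align*}

\emph{Admissibility.} All gradients are locally Lipschitz, so it suffices to bound the Hessians almost everywhere. The summands of $L_i$ have disjoint supports, and so do those of $Q$. Hence both functions are $O(\rho)$-smooth, with gradients $O(\rho\kappa_0)=O(\sigma)$ and values $O(\rho\kappa_0^2)=O(\Delta)$.

The remaining sums over $\alpha$ have block-diagonal Hessians. Where $\Xi''\neq0$ we have $\sum_\alpha V'(u_\alpha)^2\le4\rho\Delta'$, so the $\Xi$ term is $O(\rho)$-smooth.

For $h_i$ we need only consider the region $\sum_\alpha\Omega(u_\alpha)\le2$. Since $\Omega'^2\le C\Omega/\ell^2$, the argument of $\chi$ has gradient $O(1/\ell)$ and Hessian $O(1/\ell^2)$ there. By \eqref{gadget}, $|h|\le CA\ell\,\Omega$ and $\|\nabla h\|^2\le CA^2\Omega$. So the second factor of $h_i$ has value $O(A\ell)$, gradient $O(A)$ and Hessian $O(\rho)$ there. Thus $h_i$ has gradient $O(\sigma)$ and Hessian $O(\rho+A/\ell)=O(\rho)$.

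Finally, $\sum_ih_i=0$ and $U\ge0$, so $F(0)=0$ and $\inf F\ge-C\Delta$.

\emph{Dynamics.} We claim that the following holds at time $\tau$. The clock equals $\tau\kappa_0$. The records equal $\kappa_1$ times the indicators of the first $\tau$ batches. For each $j$ with $\tau_j<\tau$, the pair indexed by $j$ and the true list of batches equals copy $j$. All other pairs are zero.

Suppose this holds at time $\tau$. At most $J$ pairs are nonzero and at most one has $\Omega>0$, so $\Xi'=1$, $\chi=1$ and $\chi'=0$. The gradient of $L_i$ is $-\rho\kappa_0/T$ in the coordinate $y_{\tau+1,i}$ and zero elsewhere, because $\sin0=0$. So the record of each sample in the next batch increases by $\eta\rho\kappa_0/(bMT)=\kappa_1$.

The gradient of $Q$ vanishes unless $\tau=\tau_j$ for some $j$. In that case it moves only the coordinate $u_\alpha$ of the true list, from $0$ to $\eta\rho\kappa_1=u^\circ$. The gradients of $V$, $U$ and $h$ vanish at $u=0$, so no other zero pair moves. The clock advances by $\kappa_0$, and each nonzero pair takes the SGD step of its copy. This proves the claim.

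After time $\tau_j$, the block of $\nabla F$ belonging to copy $j$ is therefore $\nabla(V+U)$. $\Box$

\subsubsection{Removing an oscillating force}

\begin{lemma}\label{flow}
Let $g:\R\to\R$ be bounded by $g_0$ and $g_1$-Lipschitz, and let $\Psi_Y$ be the time-$Y$ flow of $\dot y=g(y)$. Suppose that
\[
y_{j+1}=y_j+g(y_j)(Y_{j+1}-Y_j)+d_j\quad\text{and}\quad g_1|Y_j|\le1/2\quad\text{for all }j .
\]
Then $q_j=\Psi_{-Y_j}(y_j)$ satisfies $|q_j-y_j|\le g_0|Y_j|$ and
\[
q_{j+1}-q_j=\varkappa_j(d_j+e_j),\qquad\varkappa_j\in[\tfrac12,2],\qquad|e_j|\le\tfrac12g_0g_1(Y_{j+1}-Y_j)^2 .
\]
\end{lemma}
\textit{Proof:} The first claim holds because the flow has speed at most $g_0$. The error bound for one Euler step gives $y_{j+1}=\Psi_{Y_{j+1}-Y_j}(y_j)+d_j+e_j$, with $e_j$ as stated. The map $\Psi_{-Y_{j+1}}$ sends $y_{j+1}$ to $q_{j+1}$ and $\Psi_{Y_{j+1}-Y_j}(y_j)$ to $q_j$. By Gr\"onwall's inequality its difference quotients lie in $[e^{-1/2},e^{1/2}]$. $\Box$

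\subsubsection{Small and moderate learning rates}\label{small}

Assume $a\le C_1\lambda$, where $C_1\ge1$ is the absolute constant fixed in Section \ref{large}. For small $c_1$, \eqref{basic} gives $\Lambda>1$. So we can choose $k$ such that, with $r=r_k$,
\[
N:=\min\{\sigma r/\eps,\sqrt{kr}\}\ge\Lambda/2 .
\]
Then $k\ge\Lambda^2/2$ by \eqref{range}, and hence $ka\ge\lambda^2/(2c_1)\ge64\lambda$. Put
\[
\mu=\min\{\rho,1/(8H)\},\quad a'=\mu H,\quad\ell=kHv/32,\quad u^*=202\ell,\quad\delta=v/(32\sigma).
\]
Note that $\ell\ge2v/\rho$ and $\log(1/\delta)=O(\lambda)$.

\medskip\noindent\emph{The gadget.} Let $\gamma$ be a smooth function equal to $\log\delta$ outside $[\ell,201\ell]$, equal to $\log(1+\delta)$ on $[2\ell,200\ell]$, and monotone on the two remaining intervals. We can choose it so that $g=\gamma'$ satisfies $|g|\le1/R$ and $|g'|\le1/R^2$, where $R=\ell/(C_2\lambda)$ and $C_2\ge1$ is absolute. Let $\varphi=e^\gamma-\delta$. Then
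\[
0\le\varphi\le1,\qquad\varphi'=g\cdot(\varphi+\delta),\qquad|\varphi'|\le2/R,\qquad|\varphi''|\le4/R^2 .
\]
For a small absolute constant $c_3$, set
\[
A=c_3\min\big\{\sigma,\ a'kv/\lambda^2,\ \sqrt{kT}\,v/\lambda\big\}.
\]
With $c'=32C_2c_3$, which we may take as small as we wish,
\begin{equation}\label{Abounds}
A/R\le c'\mu/\lambda,\qquad HA/R\le c'/\lambda,\qquad\eta A^2/R\le c'v/\lambda .
\end{equation}
Let $\iota$ be smooth, with $\iota(x)=x$ for $|x|\le R$, $|\iota|\le2R$, $|\iota'|\le1$ and $|\iota''|\le C/R$. Let $P(0)=0$, and let $P'(p)$ be $\mu p$ clipped to $[-A,A]$. Define
\[
p=\varphi(u)\iota(x),\qquad U=P(p),\qquad h=Ap .
\]
We have $|p|\le2R$, $\|\nabla p\|\le C$ and $\|\nabla^2p\|\le C/R$, and $p$ vanishes unless $\ell<u<201\ell$. By \eqref{Abounds}, this is a gadget.

Steps 1 and 2 below follow one copy, with arbitrary labels and for an arbitrary sequence of permutations.

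\medskip\noindent\emph{Step 1: $u$ advances at speed of order $v$.} At first $x=0$, and each step multiplies $u$ by $1+\eta\rho$. So within $10\lambda/(\eta\rho)\le kT/2$ steps of the launch, $u$ enters $[v/\rho,\ell]$. Consider the period from that time until $u\ge u^*$ or $|x|>3R/4$ first holds. During it,
\[
x_{j+1}-x_j=-\eta m_j\varphi(u_j),\qquad u_{j+1}-u_j=\eta v-\eta m_j\varphi'(u_j)x_j .
\]
Here $m_j$ is $P'(p_j)$ plus $A$ times the mean label of the batch, so $|m_j|\le2A$.

These equations are valid for two reasons. A step changes $x$ by at most $2\eta A\le R/4$, so $|x|\le R$ throughout. Also, $u$ can decrease only when $u>\ell$, and then by at most $4\eta A\le\ell/2$, so $u\ge v/\rho$ throughout.

With $Y_j=x_j^2/2$, the identity $\varphi'=g\cdot(\varphi+\delta)$ gives
\begin{gather*}
u_{j+1}=u_j+g(u_j)(Y_{j+1}-Y_j)+d_j,\\
d_j=\eta v-\tfrac12g(u_j)(x_{j+1}-x_j)^2-\eta m_jg(u_j)x_j\delta .
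\end{gather*}
Lemma \ref{flow} applies, since $Y_j\le R^2/2$. As $|Y_{j+1}-Y_j|\le2\eta AR$, it gives $|e_j|\le2\eta^2A^2/R$. By \eqref{Abounds},
\[
|d_j+e_j-\eta v|\le4\eta^2A^2/R+2\eta A\delta\le\eta v/2 .
\]
Therefore $q_j=\Psi_{-Y_j}(u_j)$ starts in $[0,\ell]$ and satisfies
\begin{equation}\label{clock}
\eta v/4\le q_{j+1}-q_j\le3\eta v,\qquad|q_j-u_j|\le R/2\le\ell/2 .
\end{equation}
In particular the period lasts at most $26kT$ steps.

\medskip\noindent\emph{Step 2: $x$ stays small.} Consider a complete epoch inside the period during which $x\ge0$, and number its times $0,\dots,T$. The labels sum to zero and $P'(p_j)\ge0$. So $\tilde Y_j=-\eta\sum_{i<j}m_i$ satisfies $|\tilde Y_j|\le2HA$ and $\tilde Y_T\le0$.

Let $\tilde g(x)=\varphi(\Psi_{x^2/2}(q_0))$ for $|x|\le R$, extended by constants, where $\Psi$ is still the flow of $g$. This function takes values in $[0,1]$ and is $(2/R)$-Lipschitz. Since $u_j=\Psi_{x_j^2/2}(q_j)$ and $|q_j-q_0|\le3Hv$, we have $|\varphi(u_j)-\tilde g(x_j)|\le12Hv/R$. Hence
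\[
x_{j+1}=x_j+\tilde g(x_j)(\tilde Y_{j+1}-\tilde Y_j)+\tilde d_j,\qquad|\tilde d_j|\le24\eta AHv/R .
\]
Lemma \ref{flow} applies to $\tilde g$ because $4HA/R\le1/2$. It gives a sequence $\tilde q_j$ with $\tilde q_0=x_0$ and errors $|\tilde e_j|\le4\eta^2A^2/R$. Since $\tilde g\ge0$ and $\tilde Y_T\le0$, we have $x_T\le\tilde q_T$. By \eqref{Abounds},
\[
x_T-x_0\le2T\big(24\eta AHv/R+4\eta^2A^2/R\big)\le56c'Hv/\lambda .
\]
Over at most $26k$ epochs these increases total at most $R/4$, if $c'$ is small.

Now take any time in the period with $x>0$, and go back to the last time with $x\le0$. The stretch between them consists of one step, at most two incomplete epochs, and complete epochs of the kind just treated. So $x\le R/4+6HA<3R/4$. The bound $x>-3R/4$ is symmetric.

Thus the period ends with $u\ge u^*$, fewer than $32kT$ steps after the launch. By \eqref{clock}, at all times from $kT$ to $2kT$ steps after the launch we have $q\in[4\ell,193\ell]$. At these times $\varphi(u)=1$.

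\medskip\noindent\emph{Step 3: unbalanced prefixes produce large gradients.} Consider an epoch $s$ in which $\varphi=1$ throughout. Let $\zeta_t=P'(x_t)$, which is the $x$-derivative of $V+U$ at its $t$-th iterate. Summing the updates,
\[
HA\,\Phi_{s,t}(z)=x_0-x_t-\eta\sum_{j<t}\zeta_j .
\]
It follows that
\begin{equation}\label{harm}
a'A\,|\Phi_{s,t}(z)|\le|\zeta_0|+|\zeta_t|+\frac1T\sum_{j<T}|\zeta_j| .
\end{equation}
Indeed, if $\zeta_0$ or $\zeta_t$ is clipped, the right side is at least $A$. Otherwise we multiply the identity by $\mu$.

Let $(t,z^*)$ attain the maximum that defines $r_k$. Let $z^0$ be half of the centered vector $z^*$, so that $z^0$ is a vector of labels with $\Phi_{s,t}(z^0)=\Phi_{s,t}(z^*)/2$.

Suppose first that $S\ge32k$. Launch $J=\lfloor S/(32k)\rfloor$ copies at the times $mT$, for $m=0,32k,64k,\dots$, with labels $z=z^0\circ\bar\pi_m^{-1}$. By observability, these labels are functions of the past batches. Also $Jvu^*=O(SHv^2)=O(\Delta)$, so Lemma \ref{memory} applies. By the restart property, each copy has
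\[
\sum_{s=m+k+1}^{m+2k}\E\,\Phi_{s,t}(z)^2=kr^2/4 .
\]
Square \eqref{harm}, sum over these epochs for all copies, and take expectations. This gives $9S\cdot\Err\ge(a'A)^2Jkr^2/4$. Since $J\ge S/(64k)$,
\begin{equation}\label{errlow}
\Err\ge c\,(a'Ar)^2 .
\end{equation}

Suppose instead that $S<32k$. Cover $(k,2k]$ by $\lceil k/S\rceil\le33k/S$ blocks of $S$ epochs, and use the restart property at the start of each block. This shows that $\max_{z\in[-1,1]^n}\sum_{s\le S}\E\Phi_{s,t}(z)^2\ge Sr^2/33$. Center and halve a maximizer to get labels $z$, and take $f_i(x)=P(x)+Az_ix$ on $\R$, started at $0$. This problem is admissible and satisfies \eqref{harm} in every epoch. So \eqref{errlow} holds again.

\medskip\noindent\emph{Step 4: comparison with $\eps$.} Let $E=\lambda/(16c_1C_1)$. Since $a'\ge a/(8C_1\lambda)$ and $\Lambda\le2N$, \eqref{basic} gives $a'\ge E/N$ and $a'v^2\ge\eps^2E/N$. We also have $\sigma r\ge N\eps$ and $kr\ge N^2$. Finally $Tr\ge1/3$, by \eqref{range} and $T\ge\sqrt n$. The three terms in the definition of $A$ therefore give
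\begin{gather*}
a'r\sigma\ge E\eps,\qquad\frac{a'^2krv}{\lambda^2}=\frac{a'^{3/2}\sqrt{a'v^2}\,kr}{\lambda^2}\ge\frac{E^2\eps}{\lambda^2},\\
\frac{a'r\sqrt{kT}\,v}{\lambda}=\frac{\sqrt{a'}\sqrt{a'v^2}\sqrt{kr}\sqrt{Tr}}{\lambda}\ge\frac{E\eps}{2\lambda}.
\end{gather*}
So $a'Ar\ge c\eps/c_1$. By \eqref{errlow}, $\Err>\eps^2$ when $c_1$ is small.

\subsubsection{Large learning rates}\label{large}

Assume $a>C_1\lambda$. Now a copy has time to exploit the samples that remain in the current epoch. Put
\[
A=\sigma,\quad\ell=\frac\sigma\rho,\quad k=\Big\lceil\Big(\frac{2\sigma^2S}{\rho\Delta}\Big)^{2/3}\Big\rceil,\quad\ell'=kHv,\quad\beta=\frac{\rho\ell^2}{\ell'^2},\quad u^*=3\ell+2\ell' .
\]
Then $k\le2S$ and
\[
\beta=\frac{\sigma^2S}{\rho\Delta k^2H}\le\frac1{2H\sqrt k}\le\rho ,
\]
so $\ell'\ge\ell$. The gadget depends only on $u$. Let $h(0)=0$ and
\[
h'(u)=\begin{cases}-\rho\min\{u,\,2\ell-u\},&0\le u\le2\ell,\\ \beta\min\{u-2\ell,\,2\ell+2\ell'-u\},&2\ell\le u\le2\ell+2\ell',\\0,&\text{otherwise.}\end{cases}
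\]
Since $\beta\ell'^2=\rho\ell^2$, the function $h$ vanishes beyond $u^*-\ell$, and \eqref{gadget} holds. Let $U\ge0$ be $O(\rho)$-smooth and supported in $[\ell/2,3\ell/2]$, with $|U'|\le\sigma/4$ everywhere and $U'=\sigma/4$ on an interval of length $\ell/8$.

Launch $J=\lceil S/(32k)\rceil$ copies, after step $t_0=\lceil T/2\rceil$ of the epochs $1,1+32k,1+64k,\dots$. Give label $1$ to the samples not yet read in that epoch, and label $-(T-t_0)/t_0$ to the others.

For the rest of the launch epoch every batch has mean label $1$, so the copy moves deterministically. While $u<2\ell$, a step increases $u$ by at least
\[
\eta|V'(u)|+\tfrac12\eta\rho\min\{u,2\ell-u\},
\]
and by at most $3\eta\sigma<\ell/8$. Thus $u$ grows geometrically up to $\ell$. Then $2\ell-u$ shrinks geometrically to $\eta v$, and one more step reaches $2\ell$. By \eqref{basic} this takes $O(\lambda/(\eta\rho))=O(\lambda T/a)$ steps. We fix $C_1$ so that this number is at most $T/4$.

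The copy cannot jump over the interval on which $U'=\sigma/4$. So there is an index $t^*<T$, the same for all copies, at which $|V'+U'|\ge\sigma/4-v\ge\sigma/8$.

It remains to check that each copy finishes in time. For $u\ge2\ell$ we have $|h'(u)|\le\beta(u-2\ell)$, and $\eta\beta\le1$, so the copy stays in $[2\ell,\infty)$. Apply Lemma \ref{flow} with $g=h'\mathbf 1_{\{u\ge2\ell\}}$ and $d_j=\eta v$. Take $Y_j$ to be $-\eta$ times the sum of the mean labels of the batches read since the start of the launch epoch. Complete epochs contribute zero, so $|Y_j|\le H$ and $\beta|Y_j|\le1/2$. Moreover
\[
|e_j|\le\beta^2\ell'\eta^2/2\le\eta v/8,\qquad|q_j-u_j|\le\ell'/2 .
\]
So $q$ gains at least $\eta v/4$ per step, and $u$ reaches $u^*$ by the time $q$ has gained $4\ell'$. This takes at most $16kT$ steps.

Since $Jvu^*=O((S+k)Hv^2)=O(\Delta)$, Lemma \ref{memory} applies. Looking at the index $t^*$, we get
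\[
\Err\ge\frac JS\cdot\frac{\sigma^2}{64}\ge\frac{\sigma^2}{2048k}.
\]
By \eqref{fewepochs} and $\Lambda\le\sigma/\eps$, we have $k\le1+(2c_1)^{2/3}\sigma^2/\eps^2$. Hence $\Err>\eps^2$ when $c_1$ and $\eps/\sigma$ are small. This completes the proof of Theorem \ref{main}. $\Box$

\subsection{Global, local and insufficient shuffling}

Let $z\in[-1,1]^n$. Under uniform global shuffling, $n\Phi_{s,t}(z)$ is a centered sum of at most $n$ values drawn without replacement, so its variance is at most $n$. Under uniform local shuffling it is a sum of $M$ independent such terms, each of variance at most $n/M$. Since $0\le\Phi_{s,t}(z)^2\le1$, every scheme satisfies
\begin{equation}\label{tv}
r_k^2\le\frac1n+\max_{k<s\le2k}d_s .
\end{equation}

\noindent\textit{Proof of Corollary \ref{local}:} For the upper bound, use \eqref{tv} with $d_s=0$ and \eqref{tuned} with $K=1$. For the lower bound, \eqref{range} with $k\to\infty$ gives $\Lambda\ge\max\{1,\sigma/(3\eps\sqrt n)\}$, and Theorem \ref{main} applies. $\Box$

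\medskip\noindent\textit{Proof of Theorem \ref{mixing}:} The arrangements form a random walk on a finite group. So $d_s$ is nonincreasing and $2d_{js}\le(2d_s)^j$. By \eqref{tv},
\[
r_k\le n^{-1/2}+2^{-\lfloor k/t_{\rm mix}\rfloor/2}.
\]
Let $K$ be the least power of two with $K\ge t_{\rm mix}\lceil\log_2n\rceil$. Then $r_K\le2/\sqrt n$ and $\Gamma_K\le1+K/\sqrt n+Ct_{\rm mix}=O(t_{\rm mix})$. Apply \eqref{tuned}. $\Box$

\medskip\noindent\textit{Proof of Proposition \ref{examples}:} All these schemes are observable. By \eqref{tuned} with $K=1$, every scheme has $S^*(\eps)\le C\rho\Delta\sigma/\eps^3$.

Let $t=\lfloor T/2\rfloor$. Let $z$ equal $1$ on the samples in the first $t$ batches of the identity arrangement, and $-1$ on the others. For that arrangement, $\Phi_{s,t}(z)=2\frac tT(1-\frac tT)\ge4/9$. When $b=1$, reinserting the top sample of every worker changes $\Phi_{s,t}(z)$ by at most $2/T$. So it is still at least $1/9$ after at most $T/6$ such moves.

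(1) It follows that $r_k\ge1/9$ whenever $2km\le T/6$. Together with $\Lambda\ge1$, this gives $\Lambda\ge c\min\{f^{-1/2},\sigma/\eps\}$. The lower bound follows from Theorem \ref{main} and Corollary \ref{local}. For the upper bound, a deck of $T$ cards is within total variation distance $e^{-x}$ of uniform after at least $T\log T+xT$ top-to-random moves \cite{ad}. Summing over the $M$ workers gives $t_{\rm mix}=O(f^{-1}\log n)$, and Theorem \ref{mixing} applies.

(2) From storage, $d_s=d_1$, so \eqref{tv} and \eqref{tuned} with $K=1$ give the upper bound. For the lower bound, take the algorithm that outputs the identity with probability $\delta$ and a uniform permutation otherwise. It has $d_1\le\delta$ and $r_k\ge\frac49\sqrt\delta$ for all $k$. Hence $\Lambda\ge\frac49\sigma\sqrt\delta/\eps$, and we conclude as in (1).

(3) A cyclic shift by $j$ places consists of $j$ reinsertions of the top sample. In each epoch the total shift is uniform, so it is at most $T/6$ with probability at least $1/6$. Hence $r_k\ge c$ for all $k$, and $\Lambda\ge c\sigma/\eps$. $\Box$

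\end{document}
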